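\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\newcommand{\slowmo}{\textsc{SlowMo}}
\newcommand{\algo}{\textsc{GlideMo}}

\title{GlideMo: Near-Optimal Communication for Non-Convex\\
Distributed SGD with Slow Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the slow momentum (\slowmo) framework of \citet{wang}, $m$ workers take $\tau$ steps of a base optimizer between synchronizations, and each synchronization triggers a momentum update. With Local SGD as the base, the guarantee on the squared gradient norm after $T$ outer iterations is $\cO((m\tau T)^{-1/2})$ once $T\ge m^3\tau^3$. Later methods lowered this threshold to $T\gtrsim m\tau$, which mini-batching also achieves. We modify the slow momentum step and prove a new general convergence theorem. Under the original assumptions it gives the optimal rate. If the Hessian is Lipschitz and the workers share a distribution, it gives the faster rate $\cO((m\tau T)^{-4/7})$ as soon as $T\gtrsim m\tau^{3/4}$. Equivalently, an $\epsilon$-stationary point is found with the optimal $\cO(\epsilon^{-7/2})$ stochastic gradients in $\cO(m^{1/7}\epsilon^{-3/2})$ communication rounds, whereas mini-batch methods need $\Omega(\epsilon^{-7/4})$ rounds. The noise only needs bounded variance. The result extends to H\"older Hessians and heterogeneous data. We also prove a lower bound for zero-respecting methods that matches it in all parameters up to a factor $\log m$, in the range of $\tau$ where parallelism helps.
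\end{abstract}

\section{Introduction}

Communication limits the scale of distributed training, and a common remedy is to take many local steps between synchronizations. Adding a momentum update at each synchronization, as in BMUF \citep{chen} and \slowmo{} \citep{wang}, works well in practice. The main theorem of \citet{wang} shows that this scheme matches the rate of parallel SGD on smooth non-convex objectives when the number $T$ of outer iterations is large. In that bound, both local steps and slow momentum appear only as costs.

The bound has since been improved to $\cO((m\tau T)^{-1/2}+T^{-1})$ for related methods \citep{scaffold,cheng}. This is the rate of mini-batch SGD, and it is optimal if one assumes only smoothness and bounded variance \citep{arjevani,lu}. Further progress therefore needs more structure, and the standard choice is a Lipschitz Hessian. The best guarantee we know in that setting comes from running the serial method of \citet{patitucci} on mini-batches of size $m\tau$. It makes no use of local steps.

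We show that local steps and slow momentum together do polynomially better, and we determine by how much. Our variant of \slowmo, called \algo, has a general convergence theorem in which the base optimizer enters through a single term (Theorem~\ref{thm:main}). We then give a base optimizer for which that term is small. For a $Q$-Lipschitz Hessian, its $\tau$ local steps replace the smoothness constant $L$ by
\[
\Lambda=\min\Big\{L,\ \delta+\frac{\sqrt{Q\sigma}}{\tau^{1/4}}+\frac{L}{\tau^2}\Big\},
\]
where $\sigma^2$ is the gradient variance and $\delta$ measures how much the workers' Hessians differ. Slow momentum makes the number of rounds scale with $\sqrt\Lambda$ (Corollary~\ref{cor:rate}). Theorem~\ref{thm:lower} shows that every term of the resulting bound is necessary. Table~\ref{tab} compares the rates.

\begin{table}[h]
\centering\small
\caption{Squared accuracy $\epsilon^2$ after $T$ outer iterations with $\cO(\tau)$ gradients per worker in each. Data are identically distributed and problem constants are suppressed. The last column gives the order of $T$ from which the first term dominates.}
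\label{tab}
\begin{tabular}{lccc}\toprule
Method & Lipschitz Hessian & $\epsilon^2$ & Linear speedup\\\midrule
\slowmo{} with Local SGD & no & $(m\tau T)^{-1/2}+m\tau/T$ & $m^3\tau^3$\\
SCAFFOLD, FedAvg-M & no & $(m\tau T)^{-1/2}+T^{-1}$ & $m\tau$\\
\algo & no & $(m\tau T)^{-1/2}+T^{-1}$ & $m\tau$\\\midrule
Patitucci et al., mini-batched & yes & $(m\tau T)^{-4/7}+T^{-8/7}$ & $m\tau$\\
\algo & yes & $(m\tau T)^{-4/7}+\tau^{-1/7}T^{-8/7}+T^{-4/3}$ & $m\tau^{3/4}$\\\bottomrule
\end{tabular}
\end{table}

\section{The Gliding Momentum (\algo) Framework}

We minimize $f=\frac1m\sum_{i=1}^m f_i$ over $\R^d$. Worker $i$ can query an unbiased estimate $\nabla F_i(x;\xi)$ of $\nabla f_i(x)$, and every query draws a fresh independent sample $\xi$. A \emph{round} consists of at most $\tau$ sequential queries per worker, followed by communication. The \emph{exact average at $x$} is the mean of $m\tau$ stochastic gradients at $x$, with $\tau$ from each worker. We write $\Pi_D$ for projection onto the ball of radius $D$ around the origin.

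\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Base optimizer; slow learning rate $\alpha$; radius $D$; block length $n$ dividing $T$; initial point $x_0$; slow momentum $u_0=0$.}
\For{$t=0,\dots,T-1$}{
Run the base optimizer from $(x_t,u_t)$. It returns an end point $x_{t+1}$ and a mean point $z_t$, both within distance $3D$ of $x_t$\;
Let $g_t$ be the exact average at $z_t$\;
Update slow momentum: $u_{t+1}=\Pi_D(u_t-\alpha g_t)$\;
}
Split $\{0,\dots,T-1\}$ into consecutive blocks of length $n$. Return the mean $\hat x$ of the points $z_t$ in a uniformly random block\;
\caption{\algo}\label{alg:outer}
\end{algorithm}

Algorithm~\ref{alg:outer} keeps the nested structure of \slowmo, with the momentum $u_t$ stored as a displacement. It makes three changes.
\begin{enumerate}
\item The slow step $u_t$ is handed to the base optimizer, which spreads it over the inner loop. The base optimizer can then correct the step while it is being taken.
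\item With SGD as its base, \slowmo{} feeds the buffer with the sum of the local gradients along the inner trajectory. Here all workers measure that quantity afresh, at the mean point of the trajectory.
\item Clipping replaces the constant momentum factor.
\end{enumerate}

Our base optimizer is Algorithm~\ref{alg:inner}. Its $k$th iterate is $x+\frac k\tau u+s_k$, so $s_k$ is the deviation from the path proposed by the slow momentum. Let $\hat g^0$ and $\hat g^1$ be exact averages at the two ends of that path. The gradient at $x+\theta u+s$ is estimated, without communication, by
\begin{equation}\label{eq:G}
G(\theta,s)=(1-\theta)\hat g^0+\theta\hat g^1+\frac{\norm s}{\rho}\Big[\nabla F_1\Big(x+\rho\frac{s}{\norm s};\xi\Big)-\nabla F_1(x;\xi')\Big].
\end{equation}
We call the last term the \emph{probe}, and set it to zero when $s=0$. The deviation $s$ is typically so small that noise would hide the change in gradient it causes. The probe measures the change at a fixed distance $\rho$ and rescales it. Its bias and its standard deviation are then both bounded by multiples of $\norm s$.

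\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Point $x$; slow momentum $u$; learning rate $\gamma$; damping $\lambda$; probe distance $\rho$.}
Let $\hat g^0,\hat g^1$ be the exact averages at $x$ and $x+u$. Reset $s_0=h_0=0$\;
\For{$k=0,\dots,\tau-1$ \textnormal{at worker 1, with} $\theta_k=(k+\frac12)/\tau$}{
$v_k=\Pi_{2D}\big(h_k-\gamma[G(\theta_k,s_k+\frac{h_k}{2\tau})+\lambda h_k]\big)$\;
$h_{k+1}=\Pi_{2D}\big(h_k-\gamma[G(\theta_k,s_k+\frac{v_k}{2\tau})+\lambda v_k]\big)$\;
$w_k=\theta_ku+s_k+\frac{v_k}{2\tau}$ and $s_{k+1}=s_k+\frac{v_k}{\tau}$\;
}
Broadcast the end point $x+u+s_\tau$ and the mean point $x+\frac1\tau\sum_k w_k$\;
\caption{Base optimizer: local momentum SGD with probes}\label{alg:inner}
\end{algorithm}

Since $\norm u\le D$ and $\norm{v_k}\le2D$, both returned points lie within $3D$ of $x$. An outer iteration uses three collective operations and fits in seven rounds. Only one worker runs the inner loop, because two workers may leave a saddle in opposite directions. If negative curvature is at most $\lambda/13$, all workers may run it and average their results as in \slowmo, with the same guarantee (Appendix~\ref{app:avg}).

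\section{Related Work}

Outer momentum in Local SGD is studied for convex objectives by \citet{khaled}. For non-convex objectives, \citet{cheng} apply a shared momentum during the local steps, as we do, and recover the mini-batch rate. \citet{glasgow} analyze Local SGD under a Lipschitz Hessian; their non-convex bound keeps the leading term $(m\tau T)^{-1/2}$. Hessian similarity is exploited by \citet{patel22}, \citet{patel26} and \citet{tovmasyan}. The method of \citet{patel22} also runs its inner loop on one worker. It obtains a faster statistical term by assuming mean-square smooth stochastic gradients and evaluating one sample at two points, neither of which is available here.

In the serial setting with a Lipschitz Hessian, \citet{fang} obtain sample complexity $\tilde\cO(\epsilon^{-7/2})$ for SGD. Our outer loop and its proof build on the online-to-non-convex conversion of \citet{cutkosky}, which is the source of clipped momentum and block averaging. Optimistic versions of the conversion are developed by \citet{jiang} and \citet{patitucci}; the latter need $\cO(\epsilon^{-7/4}+\sigma^2\epsilon^{-7/2})$ gradients. Our inner update is the stochastic extragradient step of \citet{juditsky}, applied to the local momentum. \citet{adil} show that, with exact gradients, an approximate Hessian lets its error take the place of $L$ in the $\epsilon^{-7/4}$ rate, up to logarithms. \citet{bullins} use local steps on quadratic models for convex problems, given stochastic Hessian-vector products. The new part of our upper bound is the coupling of the two loops. The inner loop competes with the next increment of the slow momentum, and its damping absorbs all errors of the probes.

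The closest lower bound is due to \citet{woodworth}. It concerns convex problems and already contains the quantity $\sqrt{Q\sigma}/\tau^{1/4}$; we borrow its saturating link function. We combine this with the non-convex chain of \citet{carmon} and the random masking of \citet{arjevani}. Delaying each link of a chain by a long path is an idea from min-max lower bounds \citep{li}. Our construction also gives the deterministic serial bound $\Omega(\epsilon^{-7/4})$. We recall that this was proved with a chain of blocks by \citet{zhou}, and we claim no novelty for that case. None of our proofs relies on a cited result.

\section{Theoretical Results}

Throughout, $f(x_0)-\inf f\le\Delta$ and $V=\sigma^2/(m\tau)$. The first two assumptions are those of \citet{wang}.

\begin{assump}[$L$-smooth]\label{as:L}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assump}
\begin{assump}[Bounded variance]\label{as:var}
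For some $\sigma>0$ and all $i$ and $x$, $\E\norm{\nabla F_i(x;\xi)-\nabla f_i(x)}^2\le\sigma^2$.
\end{assump}
\begin{assump}[H\"older Hessian]\label{as:Q}
There are $\nu\in[0,1]$ and $Q>0$ such that every $x$ has a symmetric matrix $H_x$ with $\norm{H_x}\le L$ and $\norm{\nabla f(x+y)-\nabla f(x)-H_xy}\le Q\norm y^{1+\nu}$ for all $y$.
\end{assump}
\begin{assump}[Similarity]\label{as:delta}
Every $\nabla f_i-\nabla f$ is $\delta$-Lipschitz.
\end{assump}

Assumption~\ref{as:L} implies the last two with $\nu=0$, $H_x=0$, $Q=L$ and $\delta=2L$, so the original setting is a special case. A $Q$-Lipschitz Hessian gives $\nu=1$, and identically distributed data give $\delta=0$. We never require $\norm{\nabla f_i-\nabla f}$ to be bounded.

The quality of a base optimizer in outer iteration $t$ is measured by
\begin{equation}\label{eq:E}
\cE_t=\max_{\norm c\le2D}\Big\{f(x_{t+1})-f(x_t)-\ip{\nabla f(z_t)}{u_t+c}-\frac{\norm c^2}{4\alpha}\Big\}.
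\end{equation}
This compares the actual change in $f$ with the change predicted for the best penalized correction $c$ of the slow momentum. All proofs are in Appendix~\ref{app}.

\begin{thm}[\textbf{General Result}]\label{thm:main}
Under Assumptions~\ref{as:L}--\ref{as:Q}, for any base optimizer and any $\alpha,D>0$, Algorithm~\ref{alg:outer} satisfies
\begin{equation}\label{eq:main}
\E\norm{\nabla f(\hat x)}\le\frac{\Delta}{DT}+\frac{2D}{\alpha n}+\frac{\alpha V}{D}+\sqrt{\frac Vn}+Q(6nD)^{1+\nu}+\frac1{DT}\sum_{t=0}^{T-1}\E[\cE_t].
\end{equation}
\end{thm}

\paragraph{Effect of the base optimizer.}
The constant $L$ can enter \eqref{eq:main} only through the last term. A good base optimizer therefore permits a slow learning rate far above $1/L$. To quantify this, define
\begin{equation}\label{eq:Lambda}
\lambda_\sigma=Q^{\frac1{1+\nu}}\Big(\frac{\sigma}{\sqrt\tau}\Big)^{\frac\nu{1+\nu}},\qquad
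\Lambda=\min\Big\{L,\ \delta+\lambda_\sigma+\frac L{\tau^2}\Big\}.
\end{equation}

\begin{lem}\label{lem:base}
Let Assumptions~\ref{as:L}--\ref{as:delta} hold and let $\lambda\ge10\Lambda$. Set $\alpha=\frac1{12\lambda}$, $\gamma=\frac1{4\lambda\tau}$ and $\rho=(\frac{\sigma}{Q\sqrt\tau})^{1/(1+\nu)}$, and omit the probe if $\Lambda=L$. Then Algorithm~\ref{alg:inner} satisfies
\[
\E[\cE_t]\le\frac{14V+7Q^2D^{2+2\nu}}{\lambda}+41\,QD^{2+\nu}.
\]
\end{lem}

Although one worker runs the inner loop, the bound involves only the variance $V$ of an average over all workers. The noise of the single worker is paid for entirely by the condition on $\lambda$.

For a target accuracy $\epsilon$, let $r=(\epsilon/Q)^{1/(1+\nu)}$ and $\mu=\epsilon/r$. Within distance $r$, a quadratic model predicts the gradient to accuracy $\epsilon$.

\begin{coro}[\textbf{Convergence of \algo}]\label{cor:rate}
In the setting of Lemma~\ref{lem:base}, take
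\[
n=\Big\lceil\max\Big\{1,\frac V{\epsilon^2},\sqrt{\frac\Lambda\mu}\Big\}\Big\rceil,\qquad D=\frac rn,\qquad\lambda=10n^2\mu,\qquad T=n\Big\lceil\frac{\Delta}{\epsilon r}\Big\rceil.
\]
Then $\E\norm{\nabla f(\hat x)}\le322\epsilon$. Hence, if $\Delta\ge\epsilon r$, the accuracy $\E\norm{\nabla f(\hat x)}\le\epsilon$ is reached in $\cO(R_\star)$ rounds, with an absolute constant, where
\begin{equation}\label{eq:Rstar}
R_\star=\frac{\Delta}{\epsilon r}\Big(1+\frac{\sigma^2}{m\tau\epsilon^2}+\sqrt{\frac\Lambda\mu}\Big).
\end{equation}
\end{coro}

\citet{wang} bound the expected squared gradient norm. A validation step gives $\E\norm{\nabla f(\hat x)}^2\le36\epsilon^2$ with $\cO(R_\star)$ rounds in expectation (Appendix~\ref{app:final}).

\paragraph{Consistent with the optimal smooth rate.}
Under Assumptions~\ref{as:L} and~\ref{as:var} alone, we have $r=\epsilon/L$ and $\Lambda\le\mu=L$. Thus $R_\star=\cO\big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{m\tau\epsilon^4}\big)$, which is the known optimal rate.

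\paragraph{Lipschitz Hessians.}
For $\nu=1$, \eqref{eq:Rstar} reads
\begin{equation}\label{eq:nu1}
R_\star=\frac{\Delta Q^{1/2}\sigma^2}{m\tau\epsilon^{7/2}}+\frac{\Delta Q^{1/4}\Lambda^{1/2}}{\epsilon^{7/4}}+\frac{\Delta Q^{1/2}}{\epsilon^{3/2}}.
\end{equation}
Treat $L,Q,\sigma,\Delta$ as constants and suppose $\delta=\cO(\tau^{-1/4})$, which includes identically distributed data. Then $\Lambda=\cO(\tau^{-1/4})$, and $T$ outer iterations suffice for
\begin{equation}\label{eq:rate}
\epsilon^2=\cO\Big(\frac1{(m\tau T)^{4/7}}+\frac1{\tau^{1/7}T^{8/7}}+\frac1{T^{4/3}}\Big).
\end{equation}

\paragraph{Linear speedup.}
The first term of \eqref{eq:rate} dominates when $T\ge m\tau^{3/4}$. Equivalently, for $m\le\epsilon^{-7/4}$, substitute $\tau=\lceil m^{-8/7}\epsilon^{-2}\rceil$ in \eqref{eq:nu1}. Each worker then computes $\cO(\epsilon^{-7/2}/m)$ gradients, and the number of rounds is $\cO(m^{1/7}\epsilon^{-3/2})$. This improves on the mini-batch count $\epsilon^{-7/4}$ by the factor $(\epsilon^{-7/4}/m)^{1/7}$.

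\section{The Limit of Local Steps: A Matching Lower Bound}

A method started at $x_0=0$ is \emph{zero-respecting} if each query is supported on coordinates that were nonzero in some gradient already known to the querying worker. A worker knows all gradients from earlier rounds and its own gradients from the current round. The output may use any coordinate that was nonzero in any gradient. This class contains \algo, as well as \slowmo{} on top of Local SGD or Local Adam. As in \citet{arjevani}, $\nabla F_i$ may be any unbiased estimator satisfying Assumption~\ref{as:var}.

\begin{thm}[\textbf{Lower Bound}]\label{thm:lower}
There are absolute constants $c,C>0$ for which the following holds. Let $\nu\in(0,1]$, $m\ge2$, $\Delta\ge C\epsilon r$ and $L\ge C\mu$. Suppose a zero-respecting method with $R$ rounds achieves $\E\norm{\nabla f(\hat x)}\le\epsilon$ on all problems, in all dimensions, that satisfy Assumptions~\ref{as:L}--\ref{as:delta} and $f(0)-\inf f\le\Delta$.
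\begin{enumerate}
\item[(i)] If $\tau\le\sigma^2/\epsilon^2$, then $R\ge cR_\star/\log(2m)$.
\item[(ii)] If $\tau>\sigma^2/\epsilon^2$, then $\tau R\ge c\Delta\sigma^2/(\epsilon^3r\log(2m))$.
\item[(iii)] If every query uses only coordinates revealed in earlier rounds, as in a mini-batch method, then $R\ge c\frac{\Delta}{\epsilon r}\sqrt{L/\mu}$.
\end{enumerate}
\end{thm}

Part (i) shows that Corollary~\ref{cor:rate} is optimal up to $\log(2m)$. Part (ii) shows that, for larger $\tau$, adding workers reduces the statistical cost per worker by at most a logarithmic factor. Together they imply that the exponents in $m\tau^{3/4}$ and $m^{1/7}\epsilon^{-3/2}$ cannot be improved. For $\nu=1$, part (iii) is the bound $\Omega(\epsilon^{-7/4})$, so the gain over mini-batch methods is a true separation.

\section{Concluding Remarks}

With a H\"older Hessian, local steps lower the effective smoothness from $L$ to $\Lambda$, and slow momentum takes its square root. This determines the round complexity of zero-respecting methods up to a factor $\log(2m)$ whenever $\tau\le\sigma^2/\epsilon^2$.

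The faster rates require $\nu>0$. They are proved for \algo, and we do not claim them for unmodified \slowmo. The parameters depend on the problem constants, the numerical constants are not optimized, and we report no experiments. We leave open the remaining logarithm and the extension of Theorem~\ref{thm:lower} to all randomized methods.

\begin{thebibliography}{99}\small
\bibitem[Adil et~al.(2025)]{adil} D.~Adil, B.~Bullins, A.~Sidford, C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv, 2025.
\bibitem[Arjevani et~al.(2023)]{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math.\ Program.}, 2023.
\bibitem[Bullins et~al.(2021)]{bullins} B.~Bullins, K.~K. Patel, O.~Shamir, N.~Srebro, B.~Woodworth. A stochastic Newton algorithm for distributed convex optimization. \emph{NeurIPS}, 2021.
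\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math.\ Program.}, 2020.
\bibitem[Chen and Huo(2016)]{chen} K.~Chen, Q.~Huo. Scalable training of deep learning machines by incremental block training with intra-block parallel optimization and blockwise model-update filtering. \emph{ICASSP}, 2016.
\bibitem[Cheng et~al.(2024)]{cheng} Z.~Cheng, X.~Huang, P.~Wu, K.~Yuan. Momentum benefits non-IID federated learning simply and provably. \emph{ICLR}, 2024.
\bibitem[Cutkosky et~al.(2023)]{cutkosky} A.~Cutkosky, H.~Mehta, F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem[Fang et~al.(2019)]{fang} C.~Fang, Z.~Lin, T.~Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. \emph{COLT}, 2019.
\bibitem[Glasgow et~al.(2022)]{glasgow} M.~Glasgow, H.~Yuan, T.~Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. \emph{AISTATS}, 2022.
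\bibitem[Jiang et~al.(2025)]{jiang} R.~Jiang, A.~Mokhtari, F.~Patitucci. Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. \emph{STOC}, 2025.
\bibitem[Juditsky et~al.(2011)]{juditsky} A.~Juditsky, A.~Nemirovski, C.~Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems}, 2011.
\bibitem[Karimireddy et~al.(2020)]{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, A.~T. Suresh. SCAFFOLD: stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem[Khaled et~al.(2025)]{khaled} A.~Khaled, S.~Kale, A.~Douillard, C.~Jin, R.~Fergus, M.~Zaheer. Understanding outer optimizers in Local SGD: learning rates, momentum, and acceleration. arXiv:2509.10439.
\bibitem[Li et~al.(2021)]{li} H.~Li, Y.~Tian, J.~Zhang, A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. \emph{NeurIPS}, 2021.
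\bibitem[Lu and De~Sa(2021)]{lu} Y.~Lu, C.~De~Sa. Optimal complexity in decentralized training. \emph{ICML}, 2021.
\bibitem[Patel et~al.(2022)]{patel22} K.~K. Patel, L.~Wang, B.~Woodworth, B.~Bullins, N.~Srebro. Towards optimal communication complexity in distributed non-convex optimization. \emph{NeurIPS}, 2022.
\bibitem[Patel et~al.(2026)]{patel26} K.~K. Patel, R.~Islamov, S.~Stich, A.~Lucchi, E.~Gorbunov, L.~Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731.
\bibitem[Patitucci et~al.(2025)]{patitucci} F.~Patitucci, R.~Jiang, A.~Mokhtari. Improving online-to-nonconvex conversion for smooth optimization via double optimism. arXiv, 2025.
\bibitem[Tovmasyan et~al.(2026)]{tovmasyan} Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik, S.~Stich. SCAFFOLD under Hessian similarity: sharp convergence rates. arXiv:2610.35663.
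\bibitem[Wang et~al.(2020)]{wang} J.~Wang, V.~Tantia, N.~Ballas, M.~Rabbat. SlowMo: improving communication-efficient distributed SGD with slow momentum. \emph{ICLR}, 2020. arXiv:1910.00643.
\bibitem[Woodworth et~al.(2021)]{woodworth} B.~Woodworth, B.~Bullins, O.~Shamir, N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.
\bibitem[Zhou(2026)]{zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. Preprint, 2026 (cited from memory).
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}

Let $q_x(y)=\ip{\nabla f(x)}y+\frac12\ip y{H_xy}$. Besides Young's inequality, we use three facts.
\begin{itemize}
\item \textbf{Fact 1.} $f(x+y)-f(x)\le q_x(y)+\frac Q2\norm y^{2+\nu}$. This follows by integrating Assumption~\ref{as:Q} along the segment.
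\item \textbf{Fact 2.} If $z_1,\dots,z_n$ have mean $\bar z$, then $\norm{\nabla f(\bar z)-\frac1n\sum_j\nabla f(z_j)}\le Q\max_j\norm{z_j-\bar z}^{1+\nu}$. To see this, apply Assumption~\ref{as:Q} at $\bar z$ and average; the linear terms cancel.
\item \textbf{Fact 3.} If $p$ is the projection of $h-g$ onto a closed convex set containing $c$, then
\[
2\ip g{p-c}\le\norm{h-c}^2-\norm{p-c}^2-\norm{p-h}^2.
\]
This restates $\ip{h-g-p}{c-p}\le0$.
\end{itemize}
All iterates lie in a deterministic bounded set, so every expectation below is finite.

\subsection{General Treatment: Proof of Theorem~\ref{thm:main}}

Let $e_t=g_t-\nabla f(z_t)$. Given everything sampled before $g_t$, it has mean zero and second moment at most $V$. The vector $c_t=u_{t+1}-u_t$ has norm at most $2D$, so \eqref{eq:E} gives
\begin{align*}
f(x_{t+1})-f(x_t)&\le\ip{\nabla f(z_t)}{u_{t+1}}+\frac{\norm{c_t}^2}{4\alpha}+\cE_t\\
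&\le\ip{g_t}{u_{t+1}}-\ip{e_t}{u_t}+\alpha\norm{e_t}^2+\frac{\norm{c_t}^2}{2\alpha}+\cE_t.
\end{align*}
The second line uses $-\ip{e_t}{c_t}\le\alpha\norm{e_t}^2+\norm{c_t}^2/(4\alpha)$. Applying Fact~3 to the slow momentum update cancels the term in $\norm{c_t}^2$. For every $w$ with $\norm w\le D$, we obtain
\begin{equation}\label{eq:onestep}
f(x_{t+1})-f(x_t)\le\ip{g_t}w+\frac{\norm{u_t-w}^2-\norm{u_{t+1}-w}^2}{2\alpha}-\ip{e_t}{u_t}+\alpha\norm{e_t}^2+\cE_t.
\end{equation}
This holds on every sample path, so $w$ may depend on the future.

Fix a block $I=\{t_0,\dots,t_0+n-1\}$ and let $\bar g_I$, $\bar e_I$, $\bar z_I$ denote means over it. Choose $w=-D\bar g_I/\norm{\bar g_I}$, or $w=0$ if $\bar g_I=0$. Summing \eqref{eq:onestep} over $I$ yields
\[
nD\norm{\bar g_I}\le f(x_{t_0})-f(x_{t_0+n})+\frac{2D^2}\alpha+\sum_{t\in I}\big(\alpha\norm{e_t}^2-\ip{e_t}{u_t}+\cE_t\big).
\]
Sum over the $T/n$ blocks, take expectations and divide by $DT$. For a uniformly random block $I$,
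\[
\E\norm{\bar g_I}\le\frac\Delta{DT}+\frac{2D}{\alpha n}+\frac{\alpha V}D+\frac1{DT}\sum_t\E[\cE_t].
\]
The $e_t$ are martingale differences, so $\E\norm{\bar e_I}\le\sqrt{V/n}$. Every $z_t$ with $t\in I$ lies within $3nD$ of $x_{t_0}$, hence within $6nD$ of $\bar z_I$. By Fact~2,
\[
\norm{\nabla f(\bar z_I)}\le\norm{\bar g_I}+\norm{\bar e_I}+Q(6nD)^{1+\nu}.
\]
Since $\hat x=\bar z_I$, this proves \eqref{eq:main}. \qed

\subsection{Bounding $\cE_t$: Proof of Lemma~\ref{lem:base}}

Condition on the history before outer iteration $t$. Write $x=x_t$, $u=u_t$, $q=q_x$ and $H=H_x$, and let $\avg$ denote the mean over $k=0,\dots,\tau-1$.

\subsubsection{Errors of the gradient estimates}

Let $a=\max\{\norm{\hat g^0-\nabla q(0)},\norm{\hat g^1-\nabla q(u)}\}$. Assumptions~\ref{as:var} and~\ref{as:Q} give
\begin{equation}\label{eq:a}
\E[a^2]\le2V+Q^2D^{2+2\nu}.
\end{equation}
Since $\nabla q$ is affine, $\nabla q(\theta u+s)=(1-\theta)\nabla q(0)+\theta\nabla q(u)+Hs$. By Assumptions~\ref{as:Q} and~\ref{as:delta}, the conditional mean of the probe is within $(\delta+Q\rho^\nu)\norm s$ of $Hs$. Its conditional variance is at most $2\sigma^2\norm s^2/\rho^2$. Our choice of $\rho$ gives $Q\rho^\nu=\sigma/(\rho\sqrt\tau)=\lambda_\sigma$.

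Each call to $G$ therefore satisfies $G(\theta,s)-\nabla q(\theta u+s)=b+\omega$, where $b$ is determined by the past and
\begin{equation}\label{eq:err}
\norm b\le a+\kappa\norm s,\qquad\E[\omega\mid\text{past}]=0,\qquad\E[\norm\omega^2\mid\text{past}]\le\varsigma^2\norm s^2.
\end{equation}
With the probe, $\kappa=\delta+\lambda_\sigma$ and $\varsigma^2=2\tau\lambda_\sigma^2$. Without it, $\kappa=L=\Lambda$ and $\varsigma=0$. In both cases,
\begin{equation}\label{eq:kappa}
\kappa^2+\frac{\varsigma^2}\tau\le3\Lambda^2\le\frac{3\lambda^2}{100}.
\end{equation}
Let $\eta_k'=b_k'+\omega_k'$ and $\eta_k=b_k+\omega_k$ be the errors of the first and second call in step $k$.

\subsubsection{A pathwise inequality}

Define $A_k(v)=\nabla q(\theta_ku+s_k+\frac v{2\tau})+\lambda v$. The two directions used in step $k$ are $d_k'=A_k(h_k)+\eta_k'$ and $d_k=A_k(v_k)+\eta_k$. For any $\norm c\le2D$, two applications of Fact~3 and one of Young's inequality give
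\begin{align*}
2\gamma\ip{d_k}{h_{k+1}-c}&\le\norm{h_k-c}^2-\norm{h_{k+1}-c}^2-\norm{h_{k+1}-h_k}^2,\\
2\gamma\ip{d_k'}{v_k-h_{k+1}}&\le\norm{h_k-h_{k+1}}^2-\norm{v_k-h_{k+1}}^2-\norm{v_k-h_k}^2,\\
2\gamma\ip{d_k-d_k'}{v_k-h_{k+1}}&\le\gamma^2\norm{d_k-d_k'}^2+\norm{v_k-h_{k+1}}^2.
\end{align*}
The map $\gamma A_k$ has Lipschitz constant at most $\frac{L}{8\lambda\tau^2}+\frac1{4\tau}\le\frac12$, because $\lambda\ge L/\tau^2$. Hence $\gamma^2\norm{d_k-d_k'}^2\le\frac12\norm{v_k-h_k}^2+2\gamma^2\norm{\eta_k-\eta_k'}^2$. Adding the three inequalities,
\begin{equation}\label{eq:eg}
\ip{d_k}{v_k-c}\le\frac{\norm{h_k-c}^2-\norm{h_{k+1}-c}^2}{2\gamma}-\frac{\norm{v_k-h_k}^2}{4\gamma}+\gamma\norm{\eta_k-\eta_k'}^2.
\end{equation}

Now substitute $d_k=\nabla q(w_k)+\lambda v_k+\eta_k$ and average over $k$. Since $h_0=0$, the telescoping term contributes at most $2\lambda\norm c^2$. We also have $\frac1{4\gamma}\ge\lambda$ and
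\[
\ip{v_k}{v_k-c}\ge\tfrac12\big(\norm{v_k}^2-\norm c^2\big),\qquad
\ip{\avg\eta_k}c\le\tfrac\lambda2\norm c^2+\tfrac1{2\lambda}\norm{\avg\eta_k}^2.
\]
With $P=\avg(\norm{v_k}^2+\norm{v_k-h_k}^2)$, it follows that $\avg\ip{\nabla q(w_k)}{v_k-c}\le3\lambda\norm c^2+Z$, where
\begin{equation}\label{eq:Z}
Z=-\frac\lambda2P+\gamma\avg\norm{\eta_k-\eta_k'}^2-\avg\ip{\eta_k}{v_k}+\frac{\norm{\avg\eta_k}^2}{2\lambda}
\end{equation}
does not depend on $c$.

The points $y_k=\frac k\tau u+s_k$ satisfy $y_{k+1}-y_k=(u+v_k)/\tau$ and $w_k=(y_k+y_{k+1})/2$. The midpoint rule is exact for the affine map $\nabla q$, so $q(y_\tau)=\avg\ip{\nabla q(w_k)}{u+v_k}$. Writing $\bar w=\avg w_k$, we conclude that
\begin{equation}\label{eq:path}
q(u+s_\tau)\le\ip{\nabla q(\bar w)}{u+c}+3\lambda\norm c^2+Z\qquad\text{for all }\norm c\le2D.
\end{equation}

\subsubsection{Bounding $Z$}

The deviations passed to $G$ are controlled by $P$:
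\[
\norm{s_k+\tfrac{v_k}{2\tau}}^2\le\frac1\tau\sum_{j}\norm{v_j}^2\le P,\qquad
\avg\norm{s_k+\tfrac{h_k}{2\tau}}^2\le2\avg\norm{v_k}^2+\tfrac12\avg\norm{v_k-h_k}^2\le2P.
\]
So \eqref{eq:err} gives
\begin{align*}
\E\avg\norm{b_k}^2&\le2\E[a^2]+2\kappa^2\E[P], & \E\avg\norm{\omega_k}^2&\le\varsigma^2\E[P],\\
\E\avg\norm{b_k'}^2&\le2\E[a^2]+4\kappa^2\E[P], & \E\avg\norm{\omega_k'}^2&\le2\varsigma^2\E[P].
\end{align*}
Put $M=\E[a^2]+(\kappa^2+\varsigma^2/\tau)\E[P]$. We bound the last three terms of \eqref{eq:Z} in turn.
\begin{itemize}
\item We have $\E\avg\norm{\eta_k}^2\le2\tau M$ and $\E\avg\norm{\eta_k'}^2\le4\tau M$. Thus $\gamma\E\avg\norm{\eta_k-\eta_k'}^2\le12\gamma\tau M=3M/\lambda$.
\item The vector $v_k$ is determined before $\omega_k$ is drawn. Thus $-\E\avg\ip{\eta_k}{v_k}=-\E\avg\ip{b_k}{v_k}\le\frac\lambda4\E[P]+2M/\lambda$.
\item The $\omega_k$ are martingale differences. Thus $\E\norm{\avg\eta_k}^2\le2\E\avg\norm{b_k}^2+2\varsigma^2\E[P]/\tau\le4M$, and the last term contributes at most $2M/\lambda$.
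\end{itemize}
Combining these bounds with \eqref{eq:kappa},
\begin{equation}\label{eq:EZ}
\E[Z]\le-\frac\lambda4\E[P]+\frac{7M}\lambda\le\frac{7\E[a^2]}\lambda-\frac\lambda{25}\E[P].
\end{equation}

\subsubsection{Returning to $f$}

The vectors $u+s_\tau=x_{t+1}-x$, $\bar w=z_t-x$ and $u+c$ all have norm at most $3D$. In \eqref{eq:path}, replace $q(u+s_\tau)$ by $f(x_{t+1})-f(x)$ using Fact~1, and replace $\nabla q(\bar w)$ by $\nabla f(z_t)$ using Assumption~\ref{as:Q}. The total cost is at most $\frac32Q(3D)^{2+\nu}\le41QD^{2+\nu}$. Since $3\lambda=1/(4\alpha)$, we get $\cE_t\le Z+41QD^{2+\nu}$. The lemma follows from \eqref{eq:EZ} and \eqref{eq:a}. \qed

\subsection{Final Results}\label{app:final}

\paragraph{Proof of Corollary~\ref{cor:rate}.}
The parameters satisfy $\lambda\ge10\Lambda$, $\lambda D=10n\epsilon$, $V\le n\epsilon^2$ and $QD^{1+\nu}\le Qr^{1+\nu}=\epsilon$. The first five terms of \eqref{eq:main} are therefore at most $\epsilon$, $240\epsilon$, $\epsilon/120$, $\epsilon$ and $36\epsilon$. By Lemma~\ref{lem:base}, the last is at most $(1.4+0.7+41)\epsilon$. The sum is below $322\epsilon$. The method uses $7T$ rounds, and replacing $\epsilon$ by $\epsilon/322$ changes $R_\star$ by at most an absolute factor. \qed

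\paragraph{The squared criterion.}
Take a run with $\E\norm{\nabla f(\hat x)}\le\epsilon$. Spend $\lceil V/\epsilon^2\rceil$ more rounds on an unbiased estimate $\hat g$ of $\nabla f(\hat x)$ with variance at most $\epsilon^2$. Accept $\hat x$ if $\norm{\hat g}\le4\epsilon$, and otherwise start an independent run from $x_0$. Since $\E\norm{\hat g}\le2\epsilon$, a run is accepted with probability at least $\frac12$, so the expected number of runs is at most two. Moreover,
\[
\E\big[\norm{\nabla f(\hat x)}^2\mid\text{accept}\big]\le2(4\epsilon)^2+\frac{2\epsilon^2}{1/2}=36\epsilon^2.
\]

\subsection{Special Case: Averaging All Workers}\label{app:avg}

Suppose $H_x\succeq-\frac\lambda{13}I$ for all $x$. Let each worker $i$ run the inner loop with its own probes, and average the end points and the mean points. Then \eqref{eq:path} and \eqref{eq:EZ} hold for each worker. The right side of \eqref{eq:path} is affine in $\bar w$. For the left side, $\norm{s_\tau^{(i)}}^2\le P^{(i)}$ gives
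\[
q\Big(u+\frac1m\sum_is_\tau^{(i)}\Big)\le\frac1m\sum_i\Big(q(u+s_\tau^{(i)})+\frac\lambda{26}P^{(i)}\Big).
\]
The negative term of \eqref{eq:EZ} absorbs the extra term, so Lemma~\ref{lem:base} holds unchanged.

\subsection{Proof of Theorem~\ref{thm:lower}}

Auxiliary notation is local to this subsection. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

\subsubsection{The hard function}

Fix integers $N,n\ge1$. The $d=N(n+1)$ coordinates are $x_{j,k}$ with $1\le j\le N$ and $0\le k\le n$, in lexicographic order. Put $y_{j,k}=w_kx_{j,k}$, where $w_0=w_n=1$ and $w_k=\sqrt n$ otherwise. Write $a_j=x_{j,0}$ and $b_j=x_{j,n}$ for the ends of block $j$, and set $b_0=1$.

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\Phi(a)=5(\frac\pi2+\arctan a)$ and
\[
U(b,a)=\Psi(-b)\Phi(-a)-\Psi(b)\Phi(a).
\]
Then $|U|\le5\pi$, $\partial_bU\le0$ and $\partial_aU=-5\Psi(|b|)/(1+a^2)$. Define $\phi\ge0$ by $\phi(0)=0$ and $\phi'(t)=8nS\arctan(t/S)$, where $S=2n^{1/2+2/\nu}$. Finally, let
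\[
\bar f(x)=\sum_{j=1}^NU(b_{j-1},a_j)+\sum_{j=1}^N\sum_{k=1}^n\phi(y_{j,k}-y_{j,k-1}).
\]

\begin{lem}\label{lem:hard}
There is an absolute constant $C_0\ge32$ such that:
\begin{enumerate}
\item[(a)] $\bar f(0)-\inf\bar f\le16N$.
\item[(b)] $\norm{\nabla^2\bar f}\le C_0n^2$, the Hessian is $\nu$-H\"older with constant $C_0$, and $\norm{\nabla\bar f}_\infty\le C_0n^{2+2/\nu}$.
\item[(c)] If $x$ is supported on the first $l$ coordinates, then $\nabla\bar f(x)$ is supported on the first $l+1$.
\item[(d)] If $b_N=0$, then $\norm{\nabla\bar f(x)}>\frac12$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) holds because $\bar f(0)\le0$ and $\bar f\ge-5\pi N$. Part (c) holds because each term couples only consecutive coordinates, $\phi'(0)=0$, and $U$ vanishes when $|b|\le\frac12$.

For (b), the terms $U$ act on disjoint sets of at most two coordinates and have bounded derivatives up to order three. They contribute an absolute constant to each bound. The second sum has Hessian $A^\top\operatorname{diag}(\phi''(Ax))A$, where the linear map $A:x\mapsto(y_{j,k}-y_{j,k-1})_{j,k}$ has norm at most $2\sqrt n$. We have $0<\phi''\le8n$ and
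\[
|\phi''(t)-\phi''(t')|\le8n\min\{1,|t-t'|/S\}\le8n(|t-t'|/S)^\nu.
\]
So this Hessian has norm at most $32n^2$ and H\"older constant at most $32n^2(2\sqrt n/S)^\nu=32$. Since $|\phi'|\le13nS$, each partial derivative of the second sum is at most $26n^{3/2}S=52n^{2+2/\nu}$ in absolute value.

For (d), suppose $\norm{\nabla\bar f(x)}\le\frac12$. Let $j$ be the first index with $|b_j|<1$, so that $|b_{j-1}|\ge1$. Define
\[
t_0=\partial_aU(b_{j-1},a_j)=-\frac5{1+a_j^2},\qquad t_k=\phi'(y_{j,k}-y_{j,k-1})\quad(1\le k\le n).
\]
Let $t_{n+1}=-\partial_bU(b_j,a_{j+1})$ if $j<N$, and $t_{n+1}=0$ if $j=N$. In both cases $t_{n+1}\ge0$. For $0\le k\le n$ we have $\partial\bar f/\partial x_{j,k}=w_k(t_k-t_{k+1})$. By Cauchy--Schwarz,
\[
\sum_{k=0}^n|t_k-t_{k+1}|\le\Big(\sum_{k=0}^nw_k^{-2}\Big)^{1/2}\norm{\nabla\bar f(x)}\le\frac{\sqrt3}2<1.
\]
Hence $|t_k|<6$ for all $k$. The function $\phi'$ is odd and increasing, and $\phi'(1/n)\ge2\pi>6$ because $\arctan z\ge\pi z/4$ on $[0,1]$. So all $n$ differences $y_{j,k}-y_{j,k-1}$ are smaller than $1/n$ in absolute value. This gives $|a_j|<|b_j|+1<2$, and therefore $t_0<-1$. But then $t_{n+1}<t_0+1<0$, a contradiction.
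\end{proof}

\subsubsection{Scaling and noise}

Let $\ell=(8C_0\epsilon/Q)^{1/(1+\nu)}$, so that $r\le\ell\le8C_0r$. Set
\[
f(x)=8\epsilon\ell\,\bar f(x/\ell),\qquad N=\Big\lfloor\frac{\Delta}{1024C_0\epsilon r}\Big\rfloor.
\]
For $C$ large enough, $N\ge1$ and $N\gtrsim\Delta/(\epsilon r)$. By Lemma~\ref{lem:hard}, $f(0)-\inf f\le\Delta$, the Hessian of $f$ is $\nu$-H\"older with constant $Q$, and $f$ is $8C_0n^2\mu$-smooth. Define $n(s)=\lfloor\sqrt{s/(32C_0\mu)}\rfloor$. For $C$ large enough, $n(L)\ge2$. Every choice $1\le n\le n(L)$ satisfies Assumptions~\ref{as:L} and~\ref{as:Q}.

Call the largest index at which some returned gradient has been nonzero the \emph{progress}. If the final progress is below $d$, then $\norm{\nabla f(\hat x)}>4\epsilon$ by Lemma~\ref{lem:hard}(d). A method with $\E\norm{\nabla f(\hat x)}\le\epsilon$ must therefore reach progress $d$ with probability at least $\frac34$. If each round increases the progress by at most $J$ in expectation, then
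\begin{equation}\label{eq:count}
R\ge\frac{3d}{4J}\gtrsim\frac{\Delta}{\epsilon r}\cdot\frac nJ.
\end{equation}

Give every worker $f_i=f$ and the following oracle. At a point whose last nonzero coordinate is $l$ (with $l=0$ at the origin), return $\nabla f(x)$ with coordinate $l+1$, if it exists, multiplied by $\xi/p$. Here $\xi\sim\mathrm{Bernoulli}(p)$ and
\[
p=\min\{1,\ 64C_0^2n^{4+4/\nu}\epsilon^2/\sigma^2\}.
\]
This oracle is unbiased, and its variance is at most $\norm{\nabla f}_\infty^2(1-p)/p\le\sigma^2$.

By Lemma~\ref{lem:hard}(c), a query raises the largest index known to a worker by at most one, and only if $\xi=1$. The gain in a round is thus at most the maximum of $m$ variables $X_i\sim\mathrm{Bin}(\tau,p)$. Jensen's inequality gives $\E\max_iX_i\le\log(m\E e^{X_1})\le\log m+2\tau p$. With $B=\sigma^2/(\tau\epsilon^2)$, we may therefore take
\begin{equation}\label{eq:J}
J=\min\{\tau,\ m\tau p,\ \log m+2\tau p\},\qquad\text{where }\tau p\lesssim n^{4+4/\nu}/B.
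\end{equation}

\subsubsection{Choosing the block length}

For part (i) we have $B\ge1$. Four instances give the terms of $R_\star$.

\emph{The statistical term.} Take $n=1$. Then $J\lesssim m/B$, so $R\gtrsim\frac{\Delta}{\epsilon r}\cdot\frac{\sigma^2}{m\tau\epsilon^2}$.

\emph{The terms $1$ and $\lambda_\sigma$.} Note that $\lambda_\sigma/\mu=B^{\nu/(2+2\nu)}\ge1$. Take $n=\min\{n(L),\lfloor\sqrt{\lambda_\sigma/\mu}\rfloor\}\ge1$. Then $n^{4+4/\nu}\le B$ and $J\lesssim\log(2m)$, so
\[
R\gtrsim\frac{\Delta}{\epsilon r\log(2m)}\Big(1+\sqrt{\min\{L,\lambda_\sigma\}/\mu}\Big).
\]

\emph{The term $L/\tau^2$.} Take $n=n(L)$ and use $J\le\tau$. Then $R\gtrsim\frac\Delta{\epsilon r}\sqrt{L/(\tau^2\mu)}$.

\emph{The term $\delta$.} Take $n=n(\min\{L,\delta\})$. If $n<2$, then $\min\{L,\delta\}\lesssim\mu$ and the second instance already covers this term. Otherwise, use exact gradients and split the workers into two groups of sizes $m_1,m_2\ge m/3$. Every worker keeps all terms $U$. The first group holds the terms $\phi$ with odd $k$, multiplied by $m/m_1$. The second holds those with even $k$, multiplied by $m/m_2$. After the same scaling, the mean of the $f_i$ is $f$. Both $f_i$ and $f_i-f$ are $32C_0n^2\mu$-smooth, so Assumptions~\ref{as:L} and~\ref{as:delta} hold.

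A coordinate $(j,k)$ with $k\ge1$ can first be revealed only by a worker who holds the term $\phi(y_{j,k}-y_{j,k-1})$. Since $n\ge2$, any four consecutive coordinates include one with odd $k$ and one with even $k\ge2$. So we may take $J=3$, and $R\gtrsim\frac\Delta{\epsilon r}\sqrt{\min\{L,\delta\}/\mu}$.

These four bounds prove (i), because
\[
\sqrt\Lambda\le\sqrt{\min\{L,\delta\}}+\sqrt{\min\{L,\lambda_\sigma\}}+\sqrt L/\tau.
\]
For (ii), take $n=1$. Since $B<1$, \eqref{eq:J} gives $J\lesssim\log(2m)/B$, and \eqref{eq:count} gives the claim. For (iii), take $n=n(L)$ and $f_i=f$ with exact gradients. Lemma~\ref{lem:hard}(c) then allows $J=1$ in \eqref{eq:count}. \qed

\end{document}
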